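# Ordinal pattern dependence and concordance ordering: a short disproof and a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Betken, Dehling, Nüßgen and Schnurr asserts that ordinal pattern dependence satisfies five axioms for measures of dependence between random vectors. It cannot be proved at full strength, because it is false, as Silbernagel and Schnurr showed for patterns of length two. We give a disproof of a few lines that covers every pattern length. Furthermore, we show that no nonzero coefficient based on ordinal patterns satisfies the axioms, and that a proposed repair by conditional concordance fails for all patterns of length at least three. Finally, we prove a corrected statement for every pattern length.

## 1. Introduction

Dependence between two time series may concern their levels or their movements. Concordance ordering addresses the levels: it compares how often two vectors are jointly small or jointly large. Ordinal pattern dependence, introduced by Schnurr [6] on the basis of the patterns of Bandt and Pompe [1], addresses the movements: it records how often the entries of two vectors are ranked alike.

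Theorem 1 of Betken, Dehling, Nüßgen and Schnurr [2] links these notions. It states that ordinal pattern dependence of any order $h$ obeys the axioms of Grothe, Schnieders and Segers [4], the fifth of which is monotonicity in concordance ordering. **This theorem is false, so we cannot offer a proof of it.** The error was found by Silbernagel and Schnurr [7, Example 3.1], who refute the case $h=1$ by a case analysis of two piecewise constant densities on $\mathbb R^4$. Our disproof treats all $h$ at once, and it rests on two inequalities: $\min(s,t)\ge st$ on $[0,1]^2$, and $2/(h+2)!<1/(h+1)!$.

One may try to save the theorem in two ways: (I) keep the axioms and change the coefficient, or (II) keep the coefficient and change the ordering. We show that (I) is impossible for coefficients based on ordinal patterns. Route (II) is taken in [7, Theorem 4.1], by means of conditional distribution functions. We show that this statement also fails for every $h\ge2$, and we give an ordering that works.

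Section 2 contains the definitions and the counterexample. Section 3 treats (I), and Sections 4 and 5 treat (II). The theorems are proved in Section 6. No proof relies on a result from the cited papers.

## 2. Ordinal pattern dependence and the axioms of multivariate dependence

Fix $h\ge1$ and put $n=h+1$. We consider random vectors $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$. We call $(\mathbf X,\mathbf Y)$ a *stationary window* if it consists of the first $n$ observations of a stationary process $(X_i,Y_i)$, $i\ge1$.

By $(\mathbf X,\mathbf Y)^\perp$ we denote a pair of independent vectors with the laws of $\mathbf X$ and $\mathbf Y$. If $(\mathbf X,\mathbf Y)$ is a stationary window, so is $(\mathbf X,\mathbf Y)^\perp$: take independent copies of the two component processes. Inequalities between vectors are meant componentwise. Only laws matter below, so we enlarge the probability space when needed.

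### 2.1. Ordinal pattern dependence

For $x\in\mathbb R^n$ with distinct entries, the ordinal pattern $\Pi(x)$ is the permutation that sorts these entries. Thus

$$\Pi(x)=\Pi(y)\iff (x_i-x_j)(y_i-y_j)>0\ \text{ for all } i\ne j. \tag{1}$$

**Definition 1.** With

$$p=\Pr(\Pi(\mathbf X)=\Pi(\mathbf Y)),\qquad q=\sum_\pi\Pr(\Pi(\mathbf X)=\pi)\Pr(\Pi(\mathbf Y)=\pi),$$

the ordinal pattern dependence is

$$\operatorname{OPD}_h(\mathbf X,\mathbf Y)=\frac{p-q}{1-q}.$$

Throughout, all pairs have continuous one-dimensional marginals, almost surely no ties within either vector, and $q<1$. If $\mathbf Y$ has i.i.d. components, its pattern is uniformly distributed, and hence $q=1/n!$.

### 2.2. The axioms and a counterexample

We write $(\mathbf X,\mathbf Y)\preccurlyeq_C(\mathbf X^*,\mathbf Y^*)$ if, for all $x,y\in\mathbb R^n$,

$$
\begin{aligned}
\Pr(\mathbf X\le x,\mathbf Y\le y)&\le\Pr(\mathbf X^*\le x,\mathbf Y^*\le y),\\
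\Pr(\mathbf X\ge x,\mathbf Y\ge y)&\le\Pr(\mathbf X^*\ge x,\mathbf Y^*\ge y).
\end{aligned}
$$

Two pairs have *the same margins* if $\mathbf X\overset{D}{=}\mathbf X^*$ and $\mathbf Y\overset{D}{=}\mathbf Y^*$. In that case they have the same $q$, so comparing $\operatorname{OPD}_h$ amounts to comparing $p$.

**Definition 2** ([4], as used in [2, 7]). An $n$-dimensional measure of dependence is a real function $\mu$ of pairs of random vectors such that:

1. $|\mu|\le1$;
2. reordering the components of both vectors by the same permutation leaves $\mu$ unchanged;
3. increasing transformations of the components leave $\mu$ unchanged;
4. $\mu$ vanishes on independent pairs;
5. for pairs with the same margins, $(\mathbf X,\mathbf Y)\preccurlyeq_C(\mathbf X^*,\mathbf Y^*)$ implies $\mu(\mathbf X,\mathbf Y)\le\mu(\mathbf X^*,\mathbf Y^*)$.

In [2], equality of the margins appears only in the proof. Including it weakens Axiom 5, so our counterexamples apply to both formulations.

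**Theorem 1.** *Let $W_1,W_2,\dots$ be independent and uniform on $(0,1)$, and put $X_i=W_i$, $Y_i=W_{i+1}$. For every $h\ge1$, we have $(\mathbf X,\mathbf Y)^\perp\preccurlyeq_C(\mathbf X,\mathbf Y)$, whereas*

$$\operatorname{OPD}_h(\mathbf X,\mathbf Y)=-\frac{h}{(h+2)\,((h+1)!-1)}<0=\operatorname{OPD}_h\big((\mathbf X,\mathbf Y)^\perp\big).$$

*Hence $\operatorname{OPD}_h$ violates Axiom 5 for every $h$, even among stationary windows.*

**Remark 1.** The idea of shifting comes from the simulation study in [2, Section 5.4]. A negative value of $\operatorname{OPD}_1$ between an AR(1) process and its shift is computed there, but the conflict with Axiom 5 is not noted.

## 3. Other coefficients based on ordinal patterns

The failure is not caused by the particular formula in Definition 1. Any joint behavior of the patterns occurs both above and below independence in concordance ordering.

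**Theorem 2.** *For every pair $(\mathbf X,\mathbf Y)$ there are vectors $\mathbf X'$ and $\mathbf Y^+\overset{D}{=}\mathbf Y^-$ such that $\Pi(\mathbf X')=\Pi(\mathbf X)$ and $\Pi(\mathbf Y^\pm)=\Pi(\mathbf Y)$ almost surely, and*

$$(\mathbf X',\mathbf Y^-)\preccurlyeq_C(\mathbf X',\mathbf Y^+)^\perp\preccurlyeq_C(\mathbf X',\mathbf Y^+). \tag{2}$$

*If $(\mathbf X,\mathbf Y)$ is a stationary window, so are these three pairs.*

*Consequently, a function $\mu$ that depends only on the joint law of the two patterns and satisfies Axioms 4 and 5 is identically zero. The same holds within the class of stationary windows.*

The proof moves the levels of the two vectors while keeping their patterns fixed. This develops an idea visible in [7, Example 3.1], where matching patterns are placed at opposite levels.

## 4. Ordinal pattern dependence in contrast to conditional concordance

Write $Z_i=(X_i,Y_i)$ and $Z_i^*=(X_i^*,Y_i^*)$, and let $Z_I=(Z_i)_{i\in I}$. Theorem 4.1 of [7] considers pairs with the same margins. For proper subsets $I\subset\{1,\dots,n\}$, it assumes that the conditional distribution and survival functions of $Z_{I^c}$ lie below those of $Z^*_{I^c}$, where one conditions on $Z_I$ or on $Z_I^*$. Its variants (a) and (b) differ in the choice of conditioning variables and in whether $I=\emptyset$ is included. The stated conclusion is $\operatorname{OPD}_h(\mathbf X,\mathbf Y)\le\operatorname{OPD}_h(\mathbf X^*,\mathbf Y^*)$.

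Suppose that the $2n$ points $Z_1,\dots,Z_n,Z_1^*,\dots,Z_n^*$ are independent. Then conditioning has no effect, and orthant probabilities factor over time. For pairs with the same margins, the hypotheses of both variants, and that of Axiom 5, therefore reduce to

$$Z_i\preccurlyeq_C Z_i^*,\qquad i=1,\dots,n. \tag{3}$$

We show that (3) guarantees the conclusion if and only if $h=1$.

### 4.1. The case $h=1$

The following is the classical argument for Kendall's $\tau$. Its conditional form is the proof given in [7] for variant (a) with $h=1$.

**Proposition 1.** *Let $h=1$, let the four points be independent, and let the two pairs have the same margins. Then (3) implies $\operatorname{OPD}_1(\mathbf X,\mathbf Y)\le\operatorname{OPD}_1(\mathbf X^*,\mathbf Y^*)$.*

**Proof.** Conditioning first on $Z_1$ and then on $Z_2^*$, we obtain from (3) that

$$\Pr(Z_1\le Z_2)\le\Pr(Z_1\le Z_2^*)\le\Pr(Z_1^*\le Z_2^*).$$

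Adding the same inequality with the indices exchanged gives $p\le p^*$. ∎

### 4.2. The case $h\ge2$

With three points, the middle one is confined to a bounded rectangle, and concordance ordering does not compare probabilities of rectangles. The proof in [2] needs such a comparison when it integrates a survival function over an upper quadrant. The next theorem shows that this gap cannot be closed.

Define two maps on $(0,6)$, up to finitely many points, as follows.

| $x\in$ | $(0,1)$ | $(1,3)$ | $(3,4)$ | $(4,6)$ |
|---|---|---|---|---|
| $r(x)$ | $x+5$ | $x-1$ | $x-1$ | $x-1$ |
| $r^*(x)$ | $x+2$ | $x-1$ | $x+2$ | $x-1$ |

The map $r$ rotates the whole interval by one unit, and $r^*$ rotates each half by one unit. Both preserve the uniform law.

**Theorem 3.** *Let all $X_i$ and $X_i^*$, $i\ge1$, be independent and uniform on $(0,6)$, and put $Y_i=r(X_i)$, $Y_i^*=r^*(X_i^*)$. The two pairs have the same margins and satisfy (3), but*

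$$\operatorname{OPD}_h(\mathbf X,\mathbf Y)>\operatorname{OPD}_h(\mathbf X^*,\mathbf Y^*)\qquad\text{for every }h\ge2.$$

*In particular, both variants of [7, Theorem 4.1] fail for $h\ge2$.*

**Remark 2.** The example does not depend on how conditional laws are chosen on null sets. Add independent $N(0,\sigma^2)$ noise to every coordinate, so that all densities become positive. The margins remain equal, and (3) is preserved, as one sees by conditioning on the noise. Since there are no ties, the pattern probabilities converge as $\sigma\to0$. The strict inequality thus persists for fixed $h$ and small $\sigma$.

## 5. A corrected statement

Axiom 3 needs a precise reading. If $\mathbf X=\mathbf Y$ has i.i.d. components, uniform on $(0,1)$, then $\operatorname{OPD}_h=1$. Replacing $X_i$ by $X_i+i$ makes $\Pi(\mathbf X)$ constant and gives the value $0$. So the transformation cannot be allowed to vary between the components of one vector.

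To replace Axiom 5, write $(\mathbf X,\mathbf Y)\preccurlyeq_D(\mathbf X^*,\mathbf Y^*)$ if the pairs have the same margins and

$$\Pr(\mathbf X\in D,\mathbf Y\in D)\le\Pr(\mathbf X^*\in D,\mathbf Y^*\in D)\quad\text{for all Borel sets }D\subset\mathbb R^n. \tag{4}$$

This is the ordering of Rinott and Pollak [5], which compares $\operatorname E\varphi(\mathbf X)\varphi(\mathbf Y)$, with the test functions $\varphi$ restricted to indicators.

**Theorem 4.** *For every $h\ge1$, $\operatorname{OPD}_h$ satisfies Axioms 1, 2 and 4, together with the following two properties.*

*3′. It is unchanged if one strictly increasing function is applied to all components of $\mathbf X$, and another to all components of $\mathbf Y$.*

*5′. If $(\mathbf X,\mathbf Y)\preccurlyeq_D(\mathbf X^*,\mathbf Y^*)$, then $\operatorname{OPD}_h(\mathbf X,\mathbf Y)\le\operatorname{OPD}_h(\mathbf X^*,\mathbf Y^*)$.*

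Properties 1, 2, 3′ and 4 are the valid part of the theorem in [2]. Property 5′ follows directly from the choice of ordering. It is useful because (4) can be checked without computing pattern probabilities: it holds whenever two copies of a system share more of their input. The argument for this is standard, and we claim no novelty for it.

**Proposition 2.** *Let $A,B,B',N,N'$ be independent random elements with $B\overset{D}{=}B'$ and $N\overset{D}{=}N'$, and let $\Phi$ be measurable with values in $\mathbb R^n$. Then*

$$\big(\Phi(A,B,N),\Phi(A,B',N')\big)\preccurlyeq_D\big(\Phi(A,B,N),\Phi(A,B,N')\big).$$

**Proof.** All four vectors have the same law. With $\psi(a,b)=\Pr(\Phi(a,b,N)\in D)$, inequality (4) reads $\operatorname E[\psi(A,B)\psi(A,B')]\le\operatorname E[\psi(A,B)^2]$. This is the Cauchy–Schwarz inequality. ∎

**Example 1.** Consider two jointly Gaussian pairs in which all four vectors have the law $N(0,\Sigma)$, with $\Sigma$ invertible. Suppose that the cross-covariance matrices $K$ and $K^*$ are symmetric, and that $K$ and $K^*-K$ are positive semidefinite. The matrix $\Sigma-K^*=\frac12\operatorname{Cov}(\mathbf X^*-\mathbf Y^*)$ is positive semidefinite as well.

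Apply Proposition 2 with $\Phi(A,B,N)=A+B+N$, where the summands are centered Gaussian with covariances $K$, $K^*-K$ and $\Sigma-K^*$. By 5′, we get $\operatorname{OPD}_h(\mathbf X,\mathbf Y)\le\operatorname{OPD}_h(\mathbf X^*,\mathbf Y^*)$.

## 6. Proofs

**Proof of Theorem 1.** It suffices to compare orthant probabilities for $x,y\in[0,1]^n$. We have

$$\Pr(\mathbf X\le x,\mathbf Y\le y)=x_1y_n\prod_{i=2}^n\min(x_i,y_{i-1})\ \ge\ \prod_{i=1}^n x_iy_i=\Pr(\mathbf X\le x)\Pr(\mathbf Y\le y).$$

Replacing each $W_i$ by $1-W_i$ gives the inequality for upper orthants. Hence $(\mathbf X,\mathbf Y)^\perp\preccurlyeq_C(\mathbf X,\mathbf Y)$.

If the patterns agree, then by (1) any two consecutive increments of $W_1,\dots,W_{n+1}$ have the same sign, so this sequence is monotone. Conversely, if it is monotone, the patterns agree. Therefore

$$p=\frac{2}{(n+1)!}<\frac1{n!}=q,$$

which yields the stated value. For the independent pair, $p=q$. ∎

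**Proof of Theorem 2.** Let $U$ have the logistic distribution function $L(t)=1/(1+e^{-t})$, whose density is $\ell=L(1-L)$. We first show that

$$\operatorname{Cov}\big(1_{\{U\le S\}},1_{\{U\le T\}}\big)\ge0 \tag{5}$$

whenever $(S,T)$ is independent of $U$ and each of $S$, $T$ takes values in a fixed closed interval of length $1/2$.

Let $a$ and $b$ be the minima of $\ell$ on these two intervals. Given $(S,T)$, the conditional covariance of the indicators is

$$L(\min(S,T))\,\big(1-L(\max(S,T))\big)\ge\ell(S)\ell(T)\ge ab.$$

Since $|(\log\ell)'|=|1-2L|\le1$, we have $\ell\le e^{1/2}a\le2a$ on the first interval. Thus $L$ varies by at most $a$ there, and likewise by at most $b$ on the second interval. The conditional means $L(S)$ and $L(T)$ therefore have covariance at least $-ab$. The law of total covariance gives (5).

Now take $U$ independent of all $X_i$ and $Y_i$, and put

$$A_i=\tfrac12L(X_i),\qquad B_i=\tfrac12L(Y_i),\qquad X_i'=A_i+U,\qquad Y_i^\pm=B_i\pm U.$$

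This construction preserves the patterns, stationarity and continuity of the marginals. By symmetry of $U$, we have $\mathbf Y^+\overset{D}{=}\mathbf Y^-$. The orthant events are

$$
\begin{aligned}
\{\mathbf X'\le x\}&=\{U\le\min_i(x_i-A_i)\}, & \{\mathbf X'\ge x\}&=\{U\ge\max_i(x_i-A_i)\},\\
\{\mathbf Y^+\le y\}&=\{U\le\min_i(y_i-B_i)\}, & \{\mathbf Y^+\ge y\}&=\{U\ge\max_i(y_i-B_i)\},\\
\{\mathbf Y^-\le y\}&=\{U\ge\max_i(B_i-y_i)\}, & \{\mathbf Y^-\ge y\}&=\{U\le\min_i(B_i-y_i)\}.
\end{aligned}
$$

As $A_i,B_i\in(0,1/2)$, each threshold lies in a fixed interval of length $1/2$. For each threshold $S$, we also have $1_{\{U\ge S\}}=1-1_{\{U\le S\}}$ almost surely. By (5), the first event in either column has nonnegative covariance with the second and nonpositive covariance with the third. This is (2).

Finally, if $\mu$ depends only on the joint law of the patterns, Axioms 4 and 5 give

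$$\mu(\mathbf X,\mathbf Y)=\mu(\mathbf X',\mathbf Y^-)\le0\le\mu(\mathbf X',\mathbf Y^+)=\mu(\mathbf X,\mathbf Y).\qquad∎$$

**Proof of Theorem 3.** Each of the four vectors has i.i.d. uniform components, so the margins agree. The maps $r$ and $r^*$ differ only on $(0,1)$ and $(3,4)$. For bounded functions $f,g$ that are both nondecreasing or both nonincreasing, it follows that

$$\operatorname E f(X_i^*)g(Y_i^*)-\operatorname E f(X_i)g(Y_i)=\frac16\int_0^1\big(f(u+3)-f(u)\big)\big(g(u+5)-g(u+2)\big)\,du\ge0.$$

Taking indicators of half-lines gives (3).

Since $r$ is increasing on $(1,6)$, we have $6^np\ge5^n$. The map $r^*$ reverses the order of two points exactly when they lie in different pieces of the same half of $(0,6)$. By (1), the starred patterns agree exactly when $X_1^*,\dots,X_n^*$ all lie in a single one of the sets

$$(0,1)\cup(3,4),\qquad(0,1)\cup(4,6),\qquad(1,3)\cup(3,4),\qquad(1,3)\cup(4,6).$$

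These have lengths $2,3,3,4$. A sample contained in one piece is counted twice, and no other sample is counted more than once. Hence

$$6^np^*=2^n+2\cdot3^n+4^n-(2+2\cdot2^n)<4^n+2\cdot3^n.$$

For $n\ge3$, we have $(4/5)^n+2(3/5)^n\le118/125<1$. Thus $p^*<p$. ∎

**Proof of Theorem 4.** The coefficient is Cohen's kappa [3] of the two patterns, and Axiom 1 is its familiar range. To verify it, let

$$\xi=(1_{\{\Pi(\mathbf X)=\pi\}})_\pi,\qquad\eta=(1_{\{\Pi(\mathbf Y)=\pi\}})_\pi.$$

These are random unit vectors in $\mathbb R^{n!}$. If $a$ and $b$ denote their means, then $p=\operatorname E\langle\xi,\eta\rangle$ and $q=\langle a,b\rangle$. Using $2|\langle u,v\rangle|\le\|u\|^2+\|v\|^2$ twice, we get

$$|p-q|=\big|\operatorname E\langle\xi-a,\eta-b\rangle\big|\le\frac{(1-\|a\|^2)+(1-\|b\|^2)}2\le1-q.$$

This proves Axiom 1. A common permutation of the components relabels both patterns by the same bijection, which preserves $p$ and $q$ and gives Axiom 2. The transformations in 3′ do not change the patterns. Independence gives $p=q$, and hence Axiom 4. For 5′, summing (4) over the sets $D=\{x:\Pi(x)=\pi\}$ gives $p\le p^*$, while $q=q^*$ because the margins agree. ∎

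## 7. Conclusion and Outlook

For no order $h$ is ordinal pattern dependence a measure of dependence in the sense of Definition 2. An i.i.d. sequence and its shift suffice to show this, and no other nonzero function of the joint pattern law satisfies the axioms. Serial independence restores monotonicity in concordance ordering for $h=1$ only. What holds for every $h$ is Theorem 4, which uses a different ordering and is therefore not the statement claimed in [2].

We have not decided variant (b) of [7, Theorem 4.1] for $h=1$ under serial dependence. It would also be useful to find tractable criteria for (4) when $\mathbf X$ and $\mathbf Y$ have different laws.

## References

[1] C. Bandt, B. Pompe, Permutation entropy: a natural complexity measure for time series, *Phys. Rev. Lett.* 88 (2002) 174102.

[2] A. Betken, H. Dehling, I. Nüßgen, A. Schnurr, Ordinal pattern dependence as a multivariate dependence measure, *J. Multivariate Anal.* 186 (2021); arXiv:2012.02445.

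[3] J. Cohen, A coefficient of agreement for nominal scales, *Educ. Psychol. Meas.* 20 (1960) 37–46.

[4] O. Grothe, J. Schnieders, J. Segers, Measuring association and dependence between random vectors, *J. Multivariate Anal.* 123 (2014) 96–110.

[5] Y. Rinott, M. Pollak, A stochastic ordering induced by a concept of positive dependence and monotonicity of asymptotic test sizes, *Ann. Statist.* 8 (1980) 190–198.

[6] A. Schnurr, An ordinal pattern approach to detect and to model leverage effects and dependence structures between financial time series, *Statist. Papers* 55 (2014) 919–931.

[7] A. Silbernagel, A. Schnurr, Ordinal pattern dependence and multivariate measures of dependence, arXiv:2401.13007 (2024). Statements and numbering refer to the arXiv version, whose $d$ is our $h+1$.
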